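\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathfrak{I}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title[Bounded variation factors of affine diffusions]{Sharp Lower Bounds for the Number of Bounded Variation Factors of an Affine Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The principal component analysis of Ohashi and Simas splits a $d$-dimensional semimartingale into $p$ volatility factors and $q=d-p$ factors of bounded variation, and $p$ may exceed the number $m$ of driving Brownian motions. We determine by how much, for time-homogeneous affine diffusions with a deterministic initial value and an arbitrary state space. If $k=\lceil p/m\rceil-m-1$ is positive, then $q\ge 2k$, and $q\ge k(k+3)/2$ when no factor is deterministic. Both bounds are attained, also by arbitrage-free term structure models, and they follow from a complete description of the possible dimensions.

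In particular, $q=0$ forces $d\le m(m+1)$. Up to an affine change of coordinates, equality holds only for an Ornstein--Uhlenbeck process together with its quadratic monomials and its L\'evy areas, the latter with an arbitrary affine drift. An example shows that absence of arbitrage cannot replace the hypothesis that the factor process is affine.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

There is more than one way to count the factors of a continuous It\^o process $M=(M^1,\ldots,M^d)$ observed over $[0,T]$. The \emph{noise dimension} $m$ is the maximal rank of the spot covariance matrix. It counts the Brownian motions needed to drive $M$, and it is the object of the test of Jacod and Podolskij \cite{jp}. The \emph{quadratic variation dimension} $p$ is the rank of the matrix $[M]_T$. It counts the principal components in the methodology of Ohashi and Simas \cite{os}, which rests on a splitting
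$$
\mathcal{M}:=\spn\{M^1,\ldots,M^d\}=\mathcal{W}\oplus\mathcal{D}.
$$
Here $\mathcal{D}$ consists of the processes of bounded variation, $\dim\mathcal{W}=p$ and $\dim\mathcal{D}=q=d-p$.

Two gaps motivate that methodology. First, $m\le p$ and the inequality can be strict \cite[Proposition 4.1]{os}, so that the spot covariance may miss volatility factors. Second, $q$ can be positive, so that the quadratic variation may miss factors too. In \cite[Sections 1.1 and 4.2]{os}, the second gap is attributed in part to no-arbitrage restrictions in affine models.

For general It\^o processes the two gaps are unrelated. The martingale with components $\int_0^t u^i\,dB_u$, $1\le i\le d$, has $m=1$, $p=d$ and $q=0$. This article shows that for affine diffusions a large first gap forces a large second gap, and it finds the exact relation between them.

\subsection{Contributions}
Let $M$ be a continuous semimartingale, started at a deterministic point, whose drift and spot covariance are time-independent affine functions of $M$. Assume that $1,M^1,\ldots,M^d$ are linearly independent and that $m\ge1$. Nothing is assumed about the state space. Let $q_0\le q$ be the dimension of the space of deterministic processes in $\mathcal{M}$, and set
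\begin{equation}\label{K}
K(q,q_0):=\max\Big\{\kappa\in\mathbb{N};\ \binom{\kappa+1}{2}\le q-q_0+\binom{\lfloor q_0/2\rfloor+2}{2}\Big\}.
\end{equation}
Our main result, Theorem \ref{main}, states that a quadruple $(m,p,q,q_0)$ occurs if and only if
\begin{equation}\label{mainineq}
m\le p\le m\big(m+K(q,q_0)\big).
\end{equation}
Thus $m$ Brownian motions can support up to $m(m+1)$ volatility factors with $\mathcal{D}=0$. Beyond this threshold, bounded variation factors must be present. With $k=\lceil p/m\rceil-m-1\ge1$, we obtain the optimal bounds
$$
q\ge 2k\quad\text{in general},\qquad q\ge \frac{k(k+3)}{2}\quad\text{if }q_0=0.
$$
For instance, an affine diffusion with one Brownian motion, $p\ge2$ volatility factors and no deterministic factor has at least $(p-2)(p+1)/2$ factors which are invisible to the quadratic variation.

The threshold case is rigid. By Theorem \ref{rigid}, $q=0$ and $d=m(m+1)$ hold exactly when $M$ is an invertible affine image of
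$$
\big(X^i,\ X^iX^l,\ A^{il}\big),
$$
where $X$ is an $m$-dimensional Ornstein--Uhlenbeck process and the $A^{il}$ are its L\'evy areas, up to an affine drift.

These results carry over to the splitting $\mathcal{Q}\oplus\mathcal{N}$ of an invariant manifold of forward curves into volatility and drift directions, which is estimated in \cite{os}. Condition (\ref{mainineq}) describes exactly the dimensions of arbitrage-free term structure models with an affine factor process (Theorem \ref{ts}). The hypothesis on the factor process is needed. For every $d\ge2$, Proposition \ref{counter} gives a Heath--Jarrow--Morton (HJM) equation with two Brownian motions, bounded Lipschitz coefficients and a $d$-dimensional affine realization for which $\mathcal{N}=0$.

Let us compare with earlier work. Affine processes have been characterized on the canonical state space \cite{dfs}, on polyhedral and quadratic state spaces in the diffusion case \cite{sv}, and on symmetric cones \cite{ckmt}. On compact state spaces they have no diffusion part \cite{kl}. These results start from the state space, whereas we prescribe only the rank of the noise. That $m<p$ occurs is known from Wishart processes of low rank \cite{bru} and from quadratic models \cite{cfp}, which become affine when the quadratic monomials are added to the state \cite{cs}. The exponential-quadratic transform of L\'evy areas is classical \cite{gaveau}, and the full signature is an affine process of infinite dimension \cite{cst}; see also \cite{aas}. Our examples are assembled from these known ingredients. The new point is that no affine diffusion does better. We know of no earlier upper bound for $p$ in terms of $m$ and $q$, even for $q=0$.

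The closest result in spirit is the maximal degree theorem of Filipovi\'c \cite{fmax}: under non-degeneracy conditions, a consistent term structure which is polynomial in a diffusion has degree at most two. We borrow from it the idea that squaring a gradient essentially doubles a degree. In our setting there is neither a given polynomial form nor ellipticity, and the areas in the extremal model are not functions of $X$. We replace the degree by an order of vanishing, a weighted version of the non-holonomic order of sub-Riemannian geometry \cite{bellaiche}. Finally, state variables of bounded variation are familiar from particular Markovian HJM models, such as that of Ritchken and Sankarasubramanian \cite{rs}. Here we count how many are unavoidable in the whole affine class.

\subsection{Organization of the paper}
Section \ref{prelim} shows that $m$ and $p$ are deterministic and reduces the problem to one about analytic vector fields. Section \ref{lower} proves the lower bound. Section \ref{examples} constructs the examples and states the main theorem. Section \ref{extremal} treats the threshold case, and Section \ref{termstructure} deals with term structure models.

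\section{Assumptions and Preliminary Results}\label{prelim}

\subsection{Notation}
We fix $0<T<\infty$ and a filtered probability space which satisfies the usual conditions. Indistinguishable processes on $[0,T]$ are identified.

\begin{definition}
An \textbf{affine diffusion} is a continuous $\R^d$-valued semimartingale $M$, with $M_0=x_0$ deterministic, such that $M-\int_0^\cdot b(M_u)du$ is a local martingale and $[M]=\int_0^\cdot c(M_u)du$. Here $b$ and $c$ are affine maps from $\R^d$ to $\R^d$ and to the symmetric $d\times d$ matrices, respectively.
\end{definition}

\begin{assumption}\label{A}
$M$ is an affine diffusion, the processes $1,M^1,\ldots,M^d$ are linearly independent, and $[M]$ is not the null process.
\end{assumption}

In the language of \cite{os}, the independence condition says that $M-M_0$ is truly $d$-dimensional. For polynomials $f,g$ on $\R^d$, we write
$$
\G f:=\sum_i b_i\partial_if+\frac12\sum_{i,l}c_{il}\partial_i\partial_lf,\qquad \Gamma(f,g):=\sum_{i,l}c_{il}\partial_if\,\partial_lg.
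$$
The space $L$ of affine functions has dimension $d+1$ and satisfies
\begin{equation}\label{closed}
\G L\subset L,\qquad \Gamma(L,L)\subset L.
\end{equation}
By linear growth, $\sup_{t\le T}|M_t|$ has moments of all orders. Since $\G$ does not raise degrees, It\^o's formula yields the moment formula (see \cite{ckt})
\begin{equation}\label{moment}
\mathbb{E}f(M_t)=\sum_{n\ge0}\frac{t^n}{n!}\G^nf(x_0);\quad 0\le t\le T.
\end{equation}
Let $\I$ be the ideal of polynomials $f$ such that $f(M)$ is the null process. Assumption \ref{A} gives $L\cap\I=0$. We define the subspaces
$$
L_0:=\{f\in L;\ \Gamma(f,f)\in\I\},\qquad L_\infty:=\{f\in L;\ \G^nf\in L_0\text{ for all }n\ge0\}
$$
and the integers
$$
q:=\dim L_0-1,\qquad q_0:=\dim L_\infty-1,\qquad p:=d-q.
$$
Clearly $q=\dim\mathcal{D}$. Lastly, $m\ge1$ is the largest order of a minor of $c$ which does not belong to $\I$. We call $(m,p,q,q_0)$ the \emph{type} of $M$.

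\subsection{Analysis of the ranks}

\begin{lemma}\label{prime}
Let $M$ be an affine diffusion.

\noindent (a) If $f\in\I$, then $\G f\in\I$ and $\Gamma(f,f)\in\I$.

\noindent (b) If $f$ is a polynomial, $t>0$ and $f(M)$ vanishes on $[0,t]$ with positive probability, then $f\in\I$.

\noindent (c) The ideal $\I$ is prime.
\end{lemma}
\begin{proof}
Almost surely, on any interval where $f(M)$ vanishes its quadratic variation is constant. Its local martingale part is then constant on that interval, and hence so is its bounded variation part. By continuity, $\Gamma(f,f)(M)$ and $\G f(M)$ vanish there. This locality property gives (a). Together with (\ref{moment}) it also gives
\begin{equation}\label{criterion}
f\in\I\iff \G^n(f^2)(x_0)=0\ \text{for all }n\ge0.
\end{equation}
On the event in (b), locality shows that every $\G^n(f^2)(M)$ vanishes on $[0,t]$. Since $x_0$ is deterministic, (\ref{criterion}) yields (b).

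If $fg\in\I$, then $f(M)$ vanishes on the open set of times where $g(M)\ne0$, so that $g\,\G f\in\I$. Iterating this from $f^2g^2\in\I$, we get $\G^n(f^2)\,\G^{n'}(g^2)\in\I$ for all $n,n'$. Evaluation at $x_0$ shows that one of the sequences $\G^n(f^2)(x_0)$ and $\G^{n}(g^2)(x_0)$ is null. Now (c) follows from (\ref{criterion}).
\end{proof}

The next result identifies the type with the quantities in the Introduction.

\begin{lemma}\label{ranks}
Under Assumption \ref{A}, almost surely
$$
\sup_{u<t}\rank c(M_u)=m,\qquad \rank[M]_t=p;\quad 0<t\le T.
$$
Moreover, $L_\infty$ is the set of $f\in L$ such that $f(M)$ is deterministic.
\end{lemma}
\begin{proof}
The first identity is Lemma \ref{prime}(b) applied to the minors of $c$. The pair $(M,[M])$ is again an affine diffusion. We apply Lemma \ref{prime}(b) to the minors of its second component and use that $[M]$ is non-decreasing. It follows that $\rank[M]_t$ is a.s.\ equal to one constant for all $t>0$. Hence $\ker[M]_t$ does not depend on $t>0$, and the orthogonal projection $\Pi$ onto it is $\mathcal{F}_0$-measurable.

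The matrix $C:=\mathbb{E}([M]_T|\mathcal{F}_0)$ is deterministic, because $c$ is affine and $\mathbb{E}(M_t|\mathcal{F}_0)$ solves $\dot x=b(x)$ with initial value $x_0$. From $\mathbb{E}\tr(\Pi C)=\mathbb{E}\tr(\Pi[M]_T)=0$ we get $\ker[M]_T\subset\ker C$ a.s. On the other hand, $v\in\ker C$ if and only if $[v\cdot M]_T=0$ a.s. Thus $\ker[M]_T=\ker C$ a.s., and this space has dimension $q$.

If $f(M)$ is deterministic, it is smooth by (\ref{moment}). Then $f\in L_0$, and the time derivative $\G f(M)$ is deterministic as well. By induction, $f\in L_\infty$. Conversely, a basis of the $\G$-invariant space $L_\infty$, evaluated along $M$, solves a linear differential equation with a deterministic initial value.
\end{proof}

In particular, the type is unchanged by an equivalent change of measure. For the bounds below it is enough that $M$ be affine under a pricing measure.

\subsection{Local representation of the generator}

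\begin{lemma}\label{local}
Under Assumption \ref{A}, there are a connected analytic submanifold $O\subset\R^d$ and analytic vector fields $V_0,\ldots,V_m$ on $O$ with the following properties.

\noindent (a) Every $f\in\I$ vanishes on $O$, and every polynomial which vanishes on a non-empty open subset of $O$ belongs to $\I$.

\noindent (b) For all polynomials $f,g$ we have, on $O$,
$$
\Gamma(f,g)=\sum_{i=1}^mV_if\,V_ig,\qquad \G f=V_0f+\frac12\sum_{i=1}^mV_i^2f.
$$
\end{lemma}
\begin{proof}
Let $Z\subset\R^d$ be the zero set of $\I$. Since $\I$ is finitely generated, $M$ stays in $Z$. So $\I$ is the ideal of all polynomials vanishing on $Z$, and $Z$ is irreducible by Lemma \ref{prime}(c). We use the following facts on irreducible real algebraic sets \cite[Sections 2.8 and 3.3]{bcr}. The singular points form a proper algebraic subset. The other points form an analytic manifold, whose tangent spaces are the common kernels of the differentials of the elements of $\I$. Each non-empty open subset of this manifold is Zariski dense in $Z$.

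As $\I$ is prime, some polynomial outside $\I$ vanishes both at the singular points and at the points where $\rank c<m$. With positive probability, $M$ visits a point where this polynomial is not zero. Hence there is a non-singular point $x^*\in Z$ at which $c$ is non-negative definite and has rank $m$. Some $m\times m$ principal block $c_{JJ}$ is positive definite at $x^*$, and therefore on a connected neighbourhood $O$ of $x^*$ in the non-singular part of $Z$. This gives (a).

Since $\rank c\le m$ on $Z$, we have $c=c_{\cdot J}\,c_{JJ}^{-1}\,c_{J\cdot}$ on $O$. Let $V_1,\ldots,V_m$ be the columns of $c_{\cdot J}\,c_{JJ}^{-1/2}$. The formula for $\Gamma$ holds, and Lemma \ref{prime}(a) shows that these fields are tangent to $O$. Put $V_0:=b-\frac12\sum_i dV_i(V_i)$. Then $\G f=df(V_0)+\frac12\sum_iV_i^2f$ on $O$. Taking $f\in\I$ shows that $V_0$ is tangent too.
\end{proof}

From now on, $L$ is regarded as a space of analytic functions on $O$, and $O$ may be shrunk at will. With $\nabla f:=(V_1f,\ldots,V_mf)$, we have
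$$
\Gamma(f,g)=\nabla f\cdot\nabla g,\qquad L_0=\{f\in L;\ \nabla f=0\},\qquad \G=V_0\ \text{on }L_0.
$$

\section{Noise dimension vs bounded variation dimension}\label{lower}

In this section, Assumption \ref{A} is in force and $j:=\lfloor q_0/2\rfloor$. We first show that an element of $L/L_0\cong\mathcal{W}$ is determined by a short list of derivatives at one point. We then show that the quadratic covariations of many such elements produce independent elements of $\mathcal{D}$.

\subsection{Adapted coordinates}

\begin{lemma}\label{coord}
After shrinking, $O$ is a box in analytic coordinates $(s,w,y,z)$ centred at a point $o$, such that:

\noindent \textbf{(C1)} $V_1,\ldots,V_m$ differentiate in $z$ only, $V_0s=1$ and $V_0w=0$.

\noindent \textbf{(C2)} The components $y_a$ of $y$ belong to $L_0$. The elements of $L_0$ depend only on $(s,w,y)$, and those of $L_\infty$ only on $(s,w)$.

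\noindent \textbf{(C3)} If $g\in L_\infty$ and $\partial_s^ng(o)=0$ for $0\le n\le q_0$, then $g=0$.

\noindent Here $s$ is scalar and $w,y,z$ are possibly empty lists. If $q_0=0$, then $s$ and $w$ are absent and $\partial_s^0$ means the identity.
\end{lemma}
\begin{proof}
By analyticity, the spans of $\{dg;g\in L_\infty\}$ and of $\{dg;g\in L_0\}$ both have maximal dimension on a non-empty open set. Choose lists $\tau$ in $L_\infty$ and $y$ in $L_0$ such that $d\tau$ and $(d\tau,dy)$ are local bases of these spans, and complete them to coordinates $(\tau,y,z)$ on a box. The elements of $L_\infty$ are then functions of $\tau$, and those of $L_0$ are functions of $(\tau,y)$. Moreover, $V_i\tau=V_iy=0$ for $i\ge1$. If $q_0=0$, it only remains to centre the coordinates.

Let $q_0\ge1$ and let $g_0,\ldots,g_{q_0}$ be a basis of $L_\infty$. Suppose that $g\in L_\infty$ satisfies $\G^ng(x_0)=0$ for $n\le q_0$. By the Cayley--Hamilton theorem this holds for all $n$. Then $g(M_t)=\mathbb{E}g(M_t)=0$, and so $g=0$. Hence the polynomial $\det(\G^ng_l)_{0\le n,l\le q_0}$ is not zero at $x_0$. It is therefore not in $\I$, and by Lemma \ref{local}(a) it is not zero at some point $o$ of the box.

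Since $V_0\tau=\G\tau$ is a function of $\tau$, the field $V_0$ induces a vector field in the variables $\tau$, which acts as $\G$ on $L_\infty$. The induced field does not vanish at $\tau(o)$, because the row $n=1$ of the determinant does not. We straighten it to $\partial_s$ by a change of variables $\tau\mapsto(s,w)$, and centre all the coordinates at $o$. The choice of $o$ gives (C3).
\end{proof}

\subsection{Identification of the volatility factors}

When the generator is iterated on a bounded variation factor, noise may appear only after many steps. The next lemma shows that it nevertheless enters through a first-order operator.

\begin{lemma}\label{bracket}
Let $n\ge1$, $1\le i\le m$ and $g,\G g,\ldots,\G^{n-1}g\in L_0$. Then $V_i\G^ng=\sum_a\psi_a\partial_{y_a}g$ for some analytic functions $\psi_a$.
\end{lemma}
\begin{proof}
We have $\G^lg=V_0^lg$ for $l\le n$ and $V_iV_0^lg=0$ for $l<n$. Hence the $n$-fold bracket
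$$
W:=[\ldots[V_i,V_0],\ldots,V_0]=\sum_{l=0}^n(-1)^l\binom nlV_0^lV_iV_0^{n-l}
$$
satisfies $Wg=V_i\G^ng$. The same expansion and (C1) give $Ws=Ww=0$. Since $W$ is a vector field and $g$ does not depend on $z$, we may take $\psi_a=Wy_a$.
\end{proof}

\begin{proposition}\label{jet}
Let $f\in L$ satisfy
\begin{equation}\label{jetcond}
\partial_s^n\nabla f(o)=0\quad(0\le n\le j),\qquad \partial_{y_a}\nabla f(o)=0\quad(\text{all }a),\qquad V_i\nabla f(o)=0\quad(1\le i\le m).
\end{equation}
Then $f\in L_0$.
\end{proposition}
\begin{proof}
We give weight $1$ to $V_1,\ldots,V_m$ and to each $\partial_{y_a}$, weight $2$ to the partial derivatives in $w$ and $z$, and weight $2/q_0$ to $\partial_s$ when it is present. The weight of a word $P$ in these operators is the sum of the weights of its letters. For a scalar or vector-valued analytic function $h$, let $\nu(h)\ge0$ be the least weight of a word, possibly empty, with $Ph(o)\ne0$. By analyticity, $\nu(h)=\infty$ only for $h=0$. Linearity and Leibniz's rule give
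$$
\nu(h+h')\ge\min\{\nu(h),\nu(h')\},\qquad \nu(hh')\ge\nu(h)+\nu(h').
$$
An operator of weight $1$ lowers $\nu$ by at most $1$. Condition (\ref{jetcond}) says precisely that $\nu(\nabla f)>1$.

The sets $\{f\in L;\nu(\nabla f)\ge\alpha\}$ are nested subspaces, so $\nu(\nabla f)$ takes finitely many values on $L$. Let $f\in L\setminus L_0$ maximize $\alpha:=\nu(\nabla f)<\infty$, and suppose that $\alpha>1$. By (\ref{closed}), the function $g:=|\nabla f|^2$ belongs to $L$, and $\nu(g)\ge2\alpha$. Thus
$$
\nu(\nabla g)\ge2\alpha-1>\alpha,
$$
and maximality gives $g\in L_0$. If $g,\ldots,\G^{n-1}g\in L_0$, then Lemma \ref{bracket} yields $\nu(\nabla\G^ng)\ge2\alpha-1>\alpha$, so that $\G^ng\in L_0$ as well. By induction, $g\in L_\infty$. Since $\nu(g)>2$, we have $\partial_s^ng(o)=0$ for $n\le q_0$, and (C3) gives $g=0$. This contradicts $f\notin L_0$.
\end{proof}

\begin{remark}\label{qzero}
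If $q=0$, there are no variables $s,w,y$. An element of $L$ is then determined by $f(o)$, $\nabla f(o)$ and the vectors $V_i\nabla f(o)$. This already proves $d\le m+m^2$.
\end{remark}

\subsection{Counting the bounded variation factors}
Let us set
$$
L_1:=\{f\in L;\ V_i\nabla f(o)=0\text{ for }1\le i\le m\}.
$$
Then $L_0\subset L_1$ and $\dim L_1/L_0\ge p-m^2$.

\begin{lemma}\label{product}
Let $f,h\in L_1$. If $\partial_s^n\nabla f(o)=0$ for $0\le n\le j$ and $\nabla h(o)=0$, then $\Gamma(f,h)\in L_0$.
\end{lemma}
\begin{proof}
We check (\ref{jetcond}) for $g:=\Gamma(f,h)$. In the identity
\begin{equation}\label{leibniz}
V_ig=(V_i\nabla f)\cdot\nabla h+\nabla f\cdot(V_i\nabla h),
\end{equation}
all four factors vanish at $o$. So $V_ig$ and its first derivatives vanish at $o$, which settles the case $q_0=0$. If $q_0\ge1$, it remains to prove that $V_ig=O(s^{j+1})$ along the $s$-axis.

For $h=f$, this follows from (\ref{leibniz}) because $\nabla f=O(s^{j+1})$ on that axis. Hence $|\nabla f|^2\in L_0$, and this function does not depend on $z$. Consequently, $\nabla f(s,0,0,z)=O(s^{j+1})$ for every $z$, that is,
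$$
\nabla f(s,0,0,z)=s^{j+1}F(s,z)
$$
with $F$ analytic. By (C1), we then have $V_i\nabla f=O(s^{j+1})$ on the $s$-axis. Now (\ref{leibniz}) gives the claim for every $h$.
\end{proof}

\begin{theorem}\label{bound}
Under Assumption \ref{A}, the type of $M$ satisfies $m\le p\le m(m+K(q,q_0))$.
\end{theorem}
\begin{proof}
The matrix $c(o)$ has rank $m$ and annihilates the linear parts of the elements of $L_0$. So $m\le d-q=p$.

For the upper bound, we restrict functions to $\{w=0,z=0\}$ and expand them as power series in $(s,y)$. Order the monomials by weighted degree, where $\deg s=1$ and $\deg y_a=j+\frac12$, and break ties lexicographically. This order is compatible with multiplication. The \emph{initial monomial} of a non-zero series is the smallest one which appears in it. The elements of
$$
\mathcal{B}:=\{1,s,\ldots,s^j\}\cup\{y_a;\text{ all }a\}
$$
precede all the other monomials.

For $\mu\in\mathcal{B}$, consider those $f\in L_1$ for which $\nabla f$ contains no monomial smaller than $\mu$. Let $C_\mu\subset\R^m$ be the subspace formed by the coefficients of $\mu$ in these $\nabla f$. By Proposition \ref{jet}, an element $f\in L_1$ lies in $L_0$ as soon as $\nabla f$ contains no monomial of $\mathcal{B}$. Therefore
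\begin{equation}\label{sumdim}
\sum_{\mu\in\mathcal{B}}\dim C_\mu=\dim L_1/L_0\ge p-m^2.
\end{equation}

Consider the graph on $\{\mu;C_\mu\ne0\}$ in which two distinct vertices are joined when their subspaces are not orthogonal. Let $\chi$ be its chromatic number. The subspaces in a colour class are mutually orthogonal, so their dimensions add up to at most $m$. By (\ref{sumdim}),
\begin{equation}\label{chi}
p\le m(m+\chi).
\end{equation}
In an optimal colouring, any two classes are joined by an edge. Thus there are at least $\chi$ vertices and $\binom\chi2$ edges. In other words, $C_\mu\not\perp C_{\mu'}$ for at least $\binom{\chi+1}{2}$ unordered pairs $\{\mu,\mu'\}$, where $\mu=\mu'$ is allowed. At most $\binom{j+2}{2}$ of these pairs consist of two powers of $s$. The remaining ones have the form $\{y_a,\mu\}$, and their products $y_a\mu$ are pairwise distinct.

We claim that each such product is the initial monomial of an element of $L_0$. If $\mu=1$, take $y_a$ itself. Otherwise, choose $f,h\in L_1$ with
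$$
\nabla f=v\,y_a+\text{larger monomials},\qquad \nabla h=v'\mu+\text{larger monomials},\qquad v\cdot v'\ne0.
$$
Then $\Gamma(f,h)$ has initial monomial $y_a\mu$, and it belongs to $L_0$ by Lemma \ref{product}.

A non-trivial linear combination of these elements has an initial monomial which involves $y$. By (C2), it is not in $L_\infty$. Hence
$$
q-q_0=\dim L_0/L_\infty\ge\binom{\chi+1}{2}-\binom{j+2}{2}.
$$
This means that $\chi\le K(q,q_0)$, and (\ref{chi}) completes the proof.
\end{proof}

\section{Construction of $(\mathcal{W},\mathcal{D})$ with prescribed dimensions}\label{examples}

\subsection{A family of affine diffusions}
We begin with the smallest example beyond the threshold $p=m(m+1)$.

\medskip
\noindent\textbf{Example:} Let $B$ be a real Brownian motion and $Y_t=\int_0^tB_u\,du$. The process $(B,B^2,YB,Y,Y^2)$ is affine, with $m=1$, $p=3$ and $\mathcal{D}=\spn\{Y,Y^2\}$. The last two components are required because $d[B,YB]=Ydt$ and $d[YB]=Y^2dt$.
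\medskip

For the general case, let $B$ be an $m$-dimensional Brownian motion. Put $\theta_t:=e^{-\delta t}$ and consider the system, started at zero,
\begin{equation}\label{system}
\begin{aligned}
dX^i&=-\alpha_iX^idt+dB^i; &&1\le i\le m,\\
dY^a&=(X^1-\beta_aY^a)dt; &&1\le a\le N,\\
dA^{il}&=-\gamma_{il}A^{il}dt+X^idB^l-X^ldB^i;\quad &&1\le i<l\le m.
\end{aligned}
\end{equation}
Here $N$ is as large as needed, and the rates $\delta,\alpha_i,\beta_a,\gamma_{il}$ are positive and linearly independent over $\mathbb{Q}$.

The bracket of the $i$th and $l$th diffusion fields is $2\partial_{A^{il}}$. Modulo the directions $X$ and $A$, the iterated brackets of the first diffusion field with the drift generate the vectors $\sum_a\beta_a^n\partial_{Y^a}$, $n\ge0$, which span the directions $Y$. So the diffusion fields and their brackets with all the fields span the whole space. By H\"ormander's theorem \cite[Section 2.3]{nualart}, $(X,Y,A)_t$ has a density for every $t>0$. Consequently, distinct monomials in $(\theta,X,Y,A)$ are linearly independent processes, and a polynomial in these variables is deterministic only if it involves $\theta$ alone.

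We shall take for $M$ a list of non-constant monomials, including $X^1,\ldots,X^m$, which together with $1$ span a space closed under the operators $\G$ and $\Gamma$ of the process $(\theta,X,Y,A)$. Any such $M$ satisfies Assumption \ref{A} and has noise dimension $m$.

\begin{proposition}\label{construction}
Let $m\ge1$, $q\ge q_0\ge0$ and $p$ be integers satisfying (\ref{mainineq}). Then some list of monomials as above has type $(m,p,q,q_0)$. Moreover, $\G$ has simple negative eigenvalues on $L/\R$.
\end{proposition}
\begin{proof}
\emph{Case 1: $p\le m(m+1)$.} Fix $0\le n\le m$. Take all the $X^i$, all the $X^iX^l$ with $i\le l\le n$, any subset of the $A^{il}$ with $i<l\le n$, and any subset of the $(X^i)^2$ with $i>n$. The span of $1$ and these monomials is closed under $\G$ and $\Gamma$. Their number, minus $m$, can be any integer in
$$
\Big[\binom{n+1}{2},\ n^2+m-n\Big].
$$
Since $\binom{n+2}{2}\le n^2+2$ for every integer $n\ge0$, these intervals cover $\{0,\ldots,m^2\}$. So we may choose exactly $p$ monomials. We then add $\theta,\ldots,\theta^{q_0}$ and $Y^1,\ldots,Y^{q-q_0}$, which preserves closure.

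\emph{Case 2: $p>m(m+1)$.} Let $\kappa:=\lceil p/m\rceil-m\le K(q,q_0)$. Put $j':=\min\{\lfloor q_0/2\rfloor,\kappa-1\}$, $n:=\kappa-1-j'$ and
$$
\mathcal{U}:=\{1,\theta,\ldots,\theta^{j'},Y^1,\ldots,Y^n\},
$$
a set with $\kappa$ elements. Take the $m(m+\kappa)$ monomials
$$
uX^i\quad(u\in\mathcal{U}),\qquad X^iX^l\quad(i\le l),\qquad A^{il}\quad(i<l),
$$
and remove $m(m+\kappa)-p$ of the areas. This is possible because that number is at most $m-1\le\binom m2$.

Next, add $\theta,\ldots,\theta^{q_0}$ and the products $uY^a$ with $u\in\mathcal{U}$ and $a\le n$. There are $\binom{\kappa+1}{2}-\binom{j'+2}{2}$ distinct such products. This number is zero if $j'=\kappa-1$, and otherwise it is at most $q-q_0$ by (\ref{K}). Bring it up to $q-q_0$ by adding $Y^{n+1},Y^{n+2},\ldots$

The diffusion coefficients of all the chosen monomials lie in the span of $\mathcal{U}\cup\{X^1,\ldots,X^m\}$. Every product of two elements of this set is $1$ or has been chosen, since $2j'\le q_0$. This gives closure under $\Gamma$. The generator sends a chosen monomial to a multiple of itself, plus a constant, plus terms in which one factor $Y^a$ is replaced by $X^1$. These terms have also been chosen.

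\emph{Conclusion.} In both cases, the diffusion vectors of the first $p$ monomials have the form $ue_i$ or $HX$. Here the $e_i$ are the unit vectors, $u$ is a monomial in $(\theta,Y)$, and $H$ runs over linearly independent matrices. These vectors are linearly independent processes. The other $q$ monomials have bounded variation, and $q_0$ of them are powers of $\theta$. So the type is $(m,p,q,q_0)$.

If the monomials are ordered by their degree in $Y$, then $\G$ is triangular on $L/\R$. The diagonal entry of a monomial is minus the sum of the rates of its factors. These entries are negative, and they are distinct by the independence over $\mathbb{Q}$.
\end{proof}

\subsection{Main Results}
Theorem \ref{bound} and Proposition \ref{construction} together prove the following.

\begin{theorem}\label{main}
Let $m\ge1$, $q\ge q_0\ge0$ and $p$ be integers. There is an affine diffusion satisfying Assumption \ref{A} with type $(m,p,q,q_0)$ if and only if
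$$
m\le p\le m\big(m+K(q,q_0)\big).
$$
\end{theorem}

\begin{corollary}\label{least}
Let $1\le m\le p$ and $k:=\max\{\lceil p/m\rceil-m-1,0\}$. Among the affine diffusions satisfying Assumption \ref{A} with noise dimension $m$ and $\rank[M]_T=p$, the least value of $\dim\mathcal{D}$ is $2k$. Among those with $q_0=0$, it is $k(k+3)/2$.
\end{corollary}
\begin{proof}
The condition of Theorem \ref{main} reads $K(q,q_0)\ge k+1$. For $q_0=0$ this is $\binom{k+2}{2}\le q+1$, that is, $q\ge k(k+3)/2$. In general, put $j=\lfloor q_0/2\rfloor$ and $n=\lfloor q/2\rfloor$. Then
$$
q-q_0+\binom{j+2}{2}\le q+1+\binom j2\le 2n+2+\binom n2=\binom{n+2}{2}+1<\binom{n+3}{2}.
$$
So $K(q,q_0)\le n+1$, and equality holds for $q_0=q$.
\end{proof}

\section{Maximal systems without a bounded variation component}\label{extremal}

We now describe the case of equality in Remark \ref{qzero}.

\begin{theorem}\label{rigid}
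Let $M$ satisfy Assumption \ref{A} and have noise dimension $m$. Then $\mathcal{D}=0$ and $d=m(m+1)$ if and only if, after an invertible affine change of coordinates,
$$
M=\big((X^i)_{i\le m},\ (X^iX^l)_{i\le l\le m},\ (A^{il})_{i<l\le m}\big),
$$
where
$$
dX_t=\beta(X_t)dt+dB_t,\qquad dA^{il}_t=\beta_{il}(M_t)dt+X^i_tdB^l_t-X^l_tdB^i_t
$$
for an $m$-dimensional Brownian motion $B$ and affine maps $\beta$, $\beta_{il}$.
\end{theorem}
\begin{proof}
A process of this form has $m(m+1)$ components. A non-trivial linear combination of them has diffusion vector $v+HX$ with $(v,H)\ne0$, which is not the null process. So $\mathcal{D}=0$. We prove the converse in four steps.

\medskip
\noindent\emph{Step 1: Algebraic identities.} By Remark \ref{qzero} and a count of dimensions, the values $f(o)$, $\nabla f(o)$ and $V_i\nabla f(o)$ can be prescribed freely, and they determine $f\in L$. For an $m\times m$ matrix $H$, let $f_H\in L$ be given by
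$$
f_H(o)=0,\qquad\nabla f_H(o)=0,\qquad V_i\nabla f_H(o)=He_i.
$$
Let $L_2$ be the space of all the $f_H$. Comparing derivatives at $o$, we find
\begin{equation}\label{jordan}
\Gamma(f_H,f_{H'})=f_{H^\top H'+H'^\top H}.
\end{equation}
For any $f\in L$, the function $\Gamma(f_H,f)$ vanishes at $o$, and $\nabla\Gamma(f_H,f)(o)=H^\top\nabla f(o)$.

Let $D:=\Gamma(f_I,\cdot)$, where $I$ is the identity matrix, and let $P(x):=x(2-x)$. By (\ref{jordan}), $DL_2\subset L_2$ and $P(D)L_2=0$. Also, $Df-f\in L_2$ whenever $f(o)=0$. For $v\in\R^m$, take $f\in L$ with $f(o)=0$ and $\nabla f(o)=v$, and put $h_v:=P(D)f$. Then $h_v$ depends only on $v$, linearly, and $h_v-f\in L_2$. Moreover,
\begin{equation}\label{module}
Dh_v=h_v,\qquad \Gamma(f_H,h_v)-h_{H^\top v}\in L_2.
\end{equation}

\noindent\emph{Step 2: The space $L_2$.} Define a symmetric matrix $S$ with entries in $L_2$ by $f_H=\frac12\tr(HS)$ for symmetric $H$. Then (\ref{jordan}) becomes
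$$
\nabla f_H\cdot\nabla f_{H'}=\tr(HSH'^\top).
$$
At each point, the left-hand side is a non-negative bilinear form in $(H,H')$ of rank at most $m$. The right-hand side has rank $m\cdot\rank S$. So $S$ is non-negative definite with rank at most one. Since $S$ is not identically zero, we have $S=\xi\xi^\top$ on a connected open set $O'$, with $\xi$ analytic and nowhere zero.

On $O'$, the maps $H\mapsto\nabla f_H$ and $H\mapsto H\xi$ induce the same bilinear form, and the second one is onto $\R^m$. They therefore differ by an orthogonal matrix which depends analytically on the point. We rotate $(V_1,\ldots,V_m)$ on $O'$ by this matrix, which leaves $\Gamma$ unchanged, and obtain $\nabla f_H=H\xi$.

For symmetric $H$ we have $f_H=\frac12\xi^\top H\xi$, and so $V_i\xi\cdot H\xi=e_i\cdot H\xi$. As $H\xi$ is an arbitrary vector, $V_i\xi=e_i$. For $i<l$, let $a_{il}\in L_2$ be the element with $\nabla a_{il}=\xi_ie_l-\xi_le_i$. The bracket $[V_i,V_l]$ sends $a_{il}$ to $2$, and it annihilates $\xi$ and the other $a_{i'l'}$. Hence the functions $\xi_i$ and $a_{il}$ have independent differentials, and they are algebraically independent. The space $L_2$ is spanned by the $\xi_i\xi_l$ and the $a_{il}$.

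\medskip
\noindent\emph{Step 3: The functions $\xi_i$ belong to $L$.} On $O'$ we have $D=\xi\cdot\nabla$. For $v,v'\in\R^m$, the choice $H=e_iv'^\top$ in (\ref{module}) gives
\begin{equation}\label{star}
(v'\cdot\xi)V_ih_v-v_ih_{v'}\in L_2.
\end{equation}
Take $i=1$ and $v=e_1$, and apply $P(D)$. Since $D\big((v'\cdot\xi)\psi\big)=(v'\cdot\xi)(D+1)\psi$ for every function $\psi$, we get
$$
h_{v'}=(v'\cdot\xi)\varphi,\qquad\text{where }\varphi:=P(D+1)V_1h_{e_1}.
$$
The equation $Dh_{v'}=h_{v'}$ now reads $\xi\cdot\nabla\varphi=0$. If $m=1$, this gives $\nabla\varphi=0$.

If $m\ge2$, we substitute into (\ref{star}) and find $(v'\cdot\xi)(v\cdot\xi)V_i\varphi\in L_2$. Thus $F_1:=\xi_1^2V_i\varphi$ and $F_2:=\xi_2^2V_i\varphi$ are polynomials of degree at most two in $(\xi,a)$, and $\xi_2^2F_1=\xi_1^2F_2$. So $F_1$ is a constant multiple of $\xi_1^2$, and $V_i\varphi$ is constant. From $\xi\cdot\nabla\varphi=0$ we again get $\nabla\varphi=0$.

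In both cases, $\varphi^2=\Gamma(h_{e_1},h_{e_1})$ belongs to $L_0=\R$. Since $h_{e_1}\ne0$, the function $\varphi$ is a non-zero constant. So $\xi_i=h_{e_i}/\varphi$ extends to an element of $L$.

\medskip
\noindent\emph{Step 4: The dynamics.} The functions $1,\xi_i,\xi_i\xi_l,a_{il}$ form a basis of $L$. Both $\G\xi_i$ and $\G(\xi_i^2)=2\xi_i\G\xi_i+1$ belong to $L$. By algebraic independence, $\G\xi_i$ is an affine function of $\xi$.

By Lemma \ref{local}(a), polynomial identities on $O'$ hold along $M$. Put $X:=\xi(M)$ and $A^{il}:=a_{il}(M)$. Since $\Gamma(\xi_i,\xi_l)=\delta_{il}$, the martingale part $B$ of $X$ is a Brownian motion by L\'evy's theorem. The identities
$$
\Gamma(a_{il},\xi_l)=\xi_i,\qquad\Gamma(a_{il},\xi_i)=-\xi_l,\qquad\Gamma(a_{il},a_{il})=\xi_i^2+\xi_l^2
$$
show that $A^{il}-\int(X^idB^l-X^ldB^i)$ has null quadratic variation. The drift of $A^{il}$ is affine in $M$ by (\ref{closed}).
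\end{proof}

\section{Applications to Term Structure Models}\label{termstructure}

\subsection{Dimensions of the splitting of the invariant manifold}
By an \emph{affine term structure model} we mean a family of forward curves
\begin{equation}\label{curve}
r_t(x)=\phi(x)+\sum_{i=1}^dM^i_t\lambda_i(x);\quad 0\le t\le T,\ x\ge0,
\end{equation}
where $M$ satisfies Assumption \ref{A}, the functions $\phi,\lambda_i$ are continuous, and the $\lambda_i$ are linearly independent. The model is \emph{arbitrage-free} if, for every maturity $\bar t$, the discounted bond price
$$
\exp\Big(-\int_0^tr_u(0)du-\int_0^{\bar t-t}r_t(x)dx\Big);\quad 0\le t\le \bar t\wedge T,
$$
is a local martingale.

Following \cite{os}, let $\mathcal{Q}$ be the range of the quadratic variation operator, that is, the span of the curves $[r(x),r(\cdot)]_T$, $x\ge0$. Let $\mathcal{N}$ be a complement of $\mathcal{Q}$ in $\mathcal{V}:=\spn\{\lambda_1,\ldots,\lambda_d\}$. We have $[r(x),r(x')]_T=\lambda(x)^\top[M]_T\lambda(x')$, and the vectors $\lambda(x)$ span $\R^d$. So Lemma \ref{ranks} gives $\dim\mathcal{Q}=p$ and $\dim\mathcal{N}=q$ a.s.

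\begin{theorem}\label{ts}
Let $m\ge1$, $q\ge q_0\ge0$ and $p$ be integers. There is an arbitrage-free affine term structure model with noise dimension $m$, $\dim\mathcal{Q}=p$, $\dim\mathcal{N}=q$ and $q_0$ deterministic factors if and only if (\ref{mainineq}) holds.
\end{theorem}
\begin{proof}
Necessity is Theorem \ref{bound}. For sufficiency, take $M$ from Proposition \ref{construction}. As $\G$ has simple eigenvalues on $L/\R$, there is $\ell\in L$ such that $\ell,\G\ell,\ldots,\G^{d-1}\ell$ span $L/\R$. For $\epsilon>0$, consider the Riccati equation in $L$
$$
\partial_x\Psi_x=\epsilon\ell+\G\Psi_x-\frac12\Gamma(\Psi_x,\Psi_x),\qquad\Psi_0=0.
$$
It induces an equation in $L/\R$, and the constant part is recovered by integration. Equip $L/\R$ with an inner product for which an eigenbasis of $\G$ is orthonormal. Since the eigenvalues are negative, a small ball is forward invariant when $\epsilon$ is small. The solution then exists for all $x\ge0$.

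Put $r_t(x):=(\partial_x\Psi_x)(M_t)$, which has the form (\ref{curve}). The discounted bond price equals $\exp\big(-\int_0^t\epsilon\ell(M_u)du-\Psi_{\bar t-t}(M_t)\big)$. Its drift vanishes by It\^o's formula and the Riccati equation. Finally,
$$
\partial_x^{n+1}\Psi_x\big|_{x=0}=\epsilon\,\G^n\ell+O(\epsilon^2);\quad 0\le n<d.
$$
For small $\epsilon$, the functions $\partial_x\Psi_x$, $x\ge0$, therefore span $L/\R$. This means that $\lambda_1,\ldots,\lambda_d$ are linearly independent.
\end{proof}

The models just constructed evolve in the fixed manifold $\phi+\mathcal{V}$. We do not claim that they come from an equation with an affine realization from every initial curve, as required in Assumption (A1) of \cite{os}.

\begin{remark}
For the UK curve studied in \cite[Section 7.4]{os}, the estimates are $d=7$ and $\dim\mathcal{Q}=6$. Suppose that these values are exact and that the data come from a model (\ref{curve}). Since $K(1,0)=K(1,1)=1$, the compatible noise dimensions are $m=2,\ldots,6$. By Corollary \ref{least}, a single Brownian motion would require $\dim\mathcal{N}\ge8$, and $\dim\mathcal{N}\ge14$ if no factor is deterministic.
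\end{remark}

\subsection{Absence of arbitrage vs affine dynamics}
Let $\Lambda_i(x):=\int_0^x\lambda_i(u)du$. If the functions $\Lambda_i$ and $\Lambda_i\Lambda_l$ $(i\le l)$ are linearly independent, then absence of arbitrage in (\ref{curve}) already forces a diffusion $M$ to be affine. This is the classical observation of Duffie and Kan \cite{dk}. We close by showing that, without a condition of this kind, absence of arbitrage does not bound $\dim\mathcal{Q}$ in terms of $m$ and $\dim\mathcal{N}$.

Let $E$ be the Hilbert space of absolutely continuous curves with norm given by $\|h\|^2=h(0)^2+\int_0^\infty h'(x)^2e^xdx$. The shift semigroup $(S_t)$ is strongly continuous on $E$ with generator $\partial_x$ \cite{fbook}. The HJM equation with two Brownian motions is
\begin{equation}\label{hjm}
dr_t=\big(\partial_xr_t+\alpha(r_t)\big)dt+\sum_{i=1}^2\sigma^i(r_t)dB^i_t,\qquad \alpha(h)(x)=\sum_{i=1}^2\sigma^i(h)(x)\int_0^x\sigma^i(h)(u)du.
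\end{equation}

\begin{proposition}\label{counter}
Let $d\ge2$ and $\mathcal{V}=\spn\{e^{-x},\ldots,e^{-dx}\}$. There are bounded Lipschitz maps $\sigma^1,\sigma^2:E\to\mathcal{V}$, with $\alpha$ bounded and Lipschitz, such that the following holds. For every $r_0$ in the domain of $\partial_x$, there is a deterministic $C^1$ curve $t\mapsto\phi_t$ such that the solution of (\ref{hjm}) satisfies $r_t\in\phi_t+\mathcal{V}$ for all $t$, and $\mathcal{Q}=\mathcal{V}$ a.s. For one choice of $r_0$, the curve $\phi_t$ is constant.
\end{proposition}
\begin{proof}
Let $g(x):=1-e^{-x}$. The derivatives $(g^n)'$, $1\le n\le d$, form a basis of $\mathcal{V}$. For $\eta\in\R$, set
$$
\Sigma_1(\eta):=g^d+\sum_{n=1}^{d-1}\rho_n(\eta)g^n,\qquad \Sigma_2(\eta):=\sum_{n=1}^{d-1}\eta^ng^n.
$$
For $1\le n<d$, the coefficient of $g^{d+n}$ in $\Sigma_1^2+\Sigma_2^2$ equals $2\rho_n$ plus a polynomial in $\eta,\rho_{n+1},\ldots,\rho_{d-1}$. So we can choose polynomials $\rho_{d-1},\ldots,\rho_1$, in this order, such that
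\begin{equation}\label{cancel}
\Sigma_1(\eta)^2+\Sigma_2(\eta)^2-g^{2d}\in\spn\{g,\ldots,g^d\}\quad\text{for all }\eta.
\end{equation}
Let $\ell$ be a continuous linear functional on $E$ with $\ell((g^n)')=0$ for $1\le n<d$ and $\ell((g^d)')=1$. Define
$$
\sigma^i(h):=\partial_x\Sigma_i\big(\tanh\ell(h)\big).
$$
The maps $\sigma^i$ and $\alpha=\frac12\partial_x(\Sigma_1^2+\Sigma_2^2)$ are $E$-valued polynomials in $\tanh\ell(h)$. Hence they are bounded and Lipschitz.

Put $\phi:=-\frac12g^{2d}$ and $\phi_t:=\phi+S_t(r_0-\phi)$, which is constant if $r_0=\phi$. By (\ref{cancel}), $\phi'+\alpha(h)\in\mathcal{V}$ for every $h$. Since $\partial_x\mathcal{V}\subset\mathcal{V}$, the equation
$$
dZ_t=\big(\partial_xZ_t+\phi'+\alpha(\phi_t+Z_t)\big)dt+\sum_{i=1}^2\sigma^i(\phi_t+Z_t)dB^i_t,\qquad Z_0=0,
$$
is a Lipschitz equation in $\mathcal{V}$, and $r_t=\phi_t+Z_t$ is the solution of (\ref{hjm}).

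By continuity, $\mathcal{Q}$ is the span of the curves $\sigma^i(r_t)$, $0\le t\le T$. The martingale part of $\ell(r)$ is $B^1$, so $\tanh\ell(r_t)$ a.s.\ takes infinitely many values. By Vandermonde's determinant, the curves $\sigma^2(r_t)$ span the same space as $g',\ldots,(g^{d-1})'$. Together with $\sigma^1(r_0)$, they span $\mathcal{V}$.
\end{proof}

For $d\ge7$, this model has $m=2$, $\mathcal{N}=0$ and $\dim\mathcal{Q}>m(m+1)$. The bounded variation factors in Theorem \ref{ts} are thus forced by the affine dynamics of the factor process, and not by absence of arbitrage alone.

\end{document}
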